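# From Logarithmic to Linear Capacity: Storage Algorithms of Given Degree in Associative Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A fully connected network of threshold neurons, each with $n$ inputs, is required to hold $m$ random binary vectors as fixed points. The outer-product algorithm, whose weights are quadratic in the stored bits, has capacity $n/(4\log n)$. The spectral algorithm, which inverts a matrix, has capacity $n$. The range between them is studied here over all algorithms. If the weights are arbitrary polynomials of degree $D$ in the stored bits, the best possible capacity is shown to be**

$$\frac{n}{(4\log n)^{1/\lfloor D/2\rfloor}}.$$

**This is asymptotically exact for $2\le D=o(\log\log n)$, and correct within a factor of three for every $D\ge2$. It is attained by an explicit truncation of the spectral algorithm. The converse assumes no symmetry, locality, or bound on computation. Finally, for every fixed $\alpha\in(0,2)$, degree of order $\log\log n$ is shown to be necessary and sufficient for storing $\alpha n$ vectors. Polynomials of this very low degree therefore surpass the spectral algorithm and approach the absolute limit of $2n$.**

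## I. Introduction

### A. Capacity and Complexity

Venkatesh and Psaltis [1] compared two ways of programming an associative memory of Hopfield's type [2]. The outer-product algorithm makes each weight a quadratic form in the bits to be stored, and has capacity $n/(4\log n)$ [3], [4]. The spectral, or pseudo-inverse, algorithm [1], [5], [6] has capacity $n$. No choice of weights does better than $2n$ [7], [8].

It was observed in [1] that the gain from the first algorithm to the second comes with a more complicated formula for the weights. A comparison of two algorithms cannot tell us whether the complication is necessary. Could some simple formula have linear capacity? If not, how much capacity does each increase in complexity buy?

We answer these questions with complexity measured by algebraic degree. The elementary operations counted in [1] are real additions and multiplications. These compute polynomials, and the degree of a polynomial determines how many successive layers of multiplications it needs.

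### B. Earlier Work

Several particular algorithms lie between the two extremes. Storkey [9] gave an incremental rule with an estimated capacity of $n/\sqrt{2\log n}$. Iterative learning [10] and unlearning [11] lead from outer products to the pseudo-inverse. Recent work treats the ground states of the pseudo-inverse rule [12] and the capacity of linear memories with unrestricted weights [13]. Lower bounds on the working memory needed to find a linear separator appear in [14]. To our knowledge, the best capacity at a given degree was not known, even for degree two.

Low-degree polynomials are an established model of computation for random optimization problems [15]. For a problem of estimation, Montanari and Wein [16] reduced polynomials of constant degree to sums over trees. That reduction concerns a mean-square error, which can only improve when an algorithm is averaged over the symmetries of the problem. Exact storage is decided by the worst of about $mn$ constraints, and it is not preserved by such averaging. Our converse instead constructs a certificate of failure that applies to each polynomial directly.

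We use several existing ideas. The calculus of tree diagrams comes from Bayati, Lelarge, and Montanari [17] and Jones and Pesenti [18]. Lemma 2 is in the spirit of the norm bounds for graph matrices [19]. The fixed point behind Theorem 3 is related to Bolthausen's iteration [20]. The restriction argument of Proposition 2 follows the regularity lemma of [21]. We prove the versions that we need.

### C. Organization

Section II defines the model. Section III gives the truncated spectral algorithm, Section IV the converse, and Section V the results on linear capacity. The tree calculus is developed in Appendix I. Theorems 1 and 3 are proved in Appendix II, and Theorem 2 in Appendix III. Logarithms are natural unless a base is shown.

## II. Polynomial Storage Algorithms

### A. The Model

We take $n+1$ neurons, so that each has $n$ inputs. As in [1], the vectors to be stored are called *datums*. The datums $u^{(1)},\dots,u^{(m)}$ are independent and uniform on $\{-1,1\}^{n+1}$, and the *load* is $\alpha=m/n$. A weight matrix $[w_{ij}]$ *stores* the datums if

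$$\operatorname{sgn}\Big(\sum_{j\ne i}w_{ij}u^{(\mu)}_j\Big)=u_i^{(\mu)}\qquad\text{for all } i,\mu,$$

where $\operatorname{sgn}0=1$. Self-connections are excluded, since the identity matrix would otherwise store everything. The matrix need not be symmetric.

For neuron $i$, let $w_i=(w_{ij})_{j\neq i}$, and let $X=X^i$ be the $m\times n$ matrix with entries

$$x_{\mu j}=u_i^{(\mu)}u_j^{(\mu)},\qquad j\ne i.$$

These entries are independent uniform signs, and they are independent of the bits $u_i^{(\mu)}$. Writing $x_\mu$ for row $\mu$, define the *margins*

$$M_{\mu i}=\langle x_\mu,w_i\rangle .$$

The datums are stored if all margins are positive, and only if all are nonnegative. We drop the index $i$ when the neuron is fixed.

### B. Degree and Capacity

*Definition:* An algorithm has *degree at most $D$* if every $w_{ij}$ is a real polynomial of total degree at most $D$ in the $m(n+1)$ bits of the datums.

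The coefficients may depend in any way on $i,j,m,n$, and each weight may involve every bit. The outer-product algorithm has degree two. The spectral algorithm has degree at most $2m$ once its positive denominator is cleared. Note that degree refers to the construction of the weights. The neurons remain linear threshold elements.

We extend the definition of capacity in [1] from one algorithm to a class.

*Definition:* A sequence $C(n)$ is a *capacity for degree $D=D(n)$* if, for each $\lambda\in(0,1)$:

1. for $m\le(1-\lambda)C(n)$, some algorithm of degree at most $D$ stores the datums with probability tending to one;
2. for $m\ge(1+\lambda)C(n)$, every such algorithm stores them with probability tending to zero.

Throughout, $D\geq2$ and

$$d=\lfloor D/2\rfloor,\qquad t=(4\log n)^{-1/d}.\tag{2.1}$$

## III. The Truncated Spectral Algorithm

For each neuron, start with $\hat y_{-1}=0\in\mathbb R^n$ and $\hat z_0=\mathbf 1\in\mathbb R^m$, and compute

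$$\hat y_k=\frac1nX^T\hat z_k-\alpha\hat y_{k-1},\qquad \hat z_{k+1}=X\hat y_k-\hat z_k.\tag{3.1}$$

The *truncated spectral algorithm of order $r$* sets

$$w=\sum_{k=0}^{r-1}(-1)^k\hat y_k .$$

Its margins telescope:

$$Xw=\mathbf 1-(-1)^r\hat z_r.\tag{3.2}$$

Order one is the outer-product algorithm. Higher orders approximate the solution of $Xw=\mathbf 1$ in the row space of $X$, which is the pseudo-inverse solution.

Let $U$ be the $m\times n$ matrix of inputs to neuron $i$, and let $u_i\in\{-1,1\}^m$ be its desired outputs. Then $\hat y_k=U^Tp_k(UU^T)u_i$ for a polynomial $p_k$ of degree $k$. The algorithm of order $r$ thus has degree at most $2r$. It costs $O(rmn^2)$ elementary operations for the whole network.

*Theorem 1:* Fix $\lambda\in(0,1)$, and let $m\le(1-\lambda)nt$. For some order $r\le d$, with probability tending to one, all margins of the truncated spectral algorithm exceed a positive constant depending only on $\lambda$.

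The reason is that each component of $\hat z_r$ behaves like noise of variance $\alpha^r$. The largest of about $n^2$ such terms stays below one if $\alpha^r$ is a little less than $1/(4\log n)$.

## IV. The Capacity at a Given Degree

### A. The Converse

*Theorem 2:* Fix $\lambda>0$, and let

$$m\ge(1+\lambda)\,nt\,(1+2t^{1/3}).$$

The probability that an algorithm of degree at most $D$ stores the datums tends to zero, uniformly over all such algorithms.

Since $t<1$, the thresholds in Theorems 1 and 2 always differ by less than a factor of three. They agree asymptotically when $t\to0$.

*Corollary 1:* For $2\le D=o(\log\log n)$, the capacity for degree $D$ is

$$C_D(n)=\frac{n}{(4\log n)^{1/\lfloor D/2\rfloor}}.$$

Thus the outer-product algorithm is optimal, constant included, among all quadratic and cubic algorithms. Degrees four and five give $n/(2\sqrt{\log n})$. No fixed degree gives linear capacity. Because Theorem 2 is uniform, these conclusions also hold when the coefficients are chosen at random, independently of the datums.

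### B. Outline of the Argument

The usual proof that the inequalities $\langle x_\mu,w\rangle>0$ have no solution exhibits positive multipliers for which a combination of the $x_\mu$ vanishes. No such multipliers exist at the loads of interest, because the inequalities do have solutions.

We construct positive multipliers for which the combination is nearly orthogonal to every *polynomial* $w$ of degree at most $D$. Apart from a small constant, each multiplier is a likelihood ratio that biases $x_\mu$ in a direction $v$ computed from the other datums. This direction is an alternating sum over trees, chosen so that all terms of low degree cancel.

At small load, $|v|^2$ is about $\alpha^{-d}$. A row that looks biased in this way occurs naturally with probability about $e^{-|v|^2/2}$. The network has about $n^2$ constraints, so it contains enough such rows when $\alpha^{-d}<4\log n$. This is the threshold of Theorem 1.

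## V. Linear Capacity

### A. Loads up to Two

The truncated spectral algorithm tries to make all margins equal, and this cannot be done when $m>n$. A polynomial correction of the margins removes the obstacle.

*Theorem 3:* For each fixed $\alpha\in(0,2)$ there is an algorithm of degree $O(\log\log n)$ that stores $\lfloor\alpha n\rfloor$ datums with probability tending to one. The implied constant depends only on $\alpha$.

*Corollary 2:* For each fixed $\alpha\in(0,2)$, the least degree at which $\lfloor\alpha n\rfloor$ datums can be stored with probability tending to one is $\Theta(\log\log n)$. More precisely, let $t_\alpha\in(0,1)$ solve $t_\alpha(1+2t_\alpha^{1/3})=\alpha$. Then degree

$$(2-o(1))\frac{\log\log n}{\log(1/t_\alpha)}$$

is necessary, and for $\alpha<1$ degree

$$(2+o(1))\frac{\log\log n}{\log(1/\alpha)}$$

is sufficient.

The two displayed bounds follow by solving (2.1) for $d$ in Theorems 2 and 1. The ratio of their constants tends to one as $\alpha\to0$.

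### B. Layers of Multiplications

Consider circuits of additions and multiplications, of unrestricted size. The *multiplicative depth* is the largest number of multiplications along a path, not counting multiplications by constants. Circuits of depth $\delta$ compute exactly the polynomials of degree at most $2^\delta$.

*Corollary 3:* At fixed multiplicative depth $\delta\ge1$, the capacity is $n/(4\log n)^{2^{1-\delta}}$. For each fixed load in $(0,2)$, the depth necessary and sufficient for storage is $\log_2\log\log n+O(1)$.

*Remark:* With probability tending to one, both constructions have margins bounded below by a positive constant and weights of magnitude at most $n^{-1/2+o(1)}$. The datums are therefore attractors: any $n^{1/2-o(1)}$ errors in any datum are corrected in one synchronous step.

## VI. Conclusion

The logarithmic and linear capacities of [1] are the two ends of one law. Degree $2d$ replaces the factor $4\log n$ by its $d$th root, and no algorithm of that degree does asymptotically better while $d=o(\log\log n)$. Linear capacity begins at degree of order $\log\log n$, and the same order suffices for every load below two.

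We have not determined the exact constant in Corollary 2 at a fixed load. Theorem 3 uses asymmetric weights and makes no claim about the number of operations. The degree needed for a radius of attraction proportional to $n$ also remains open.

## Appendix I

### Conventions

Put $\ell=\log\log n$. Unless stated otherwise, $n/(5\log n)\le m\le4n$. All trees below have $\ell^{O(1)}$ nodes, and everything called a polynomial has degree $\ell^{O(1)}$.

We write $a\lesssim b$ if $a\le\exp(\ell^{O(1)})\,b$. The hidden factor is $n^{o(1)}$ and does not depend on the algorithm. It absorbs the number of trees, factorials of their sizes, and the corresponding powers of $\log n$.

For a scalar or vector $p$, let $|p|$ be its Euclidean length and $\|p\|=(E|p|^2)^{1/2}$. We write $p\approx q$, and call $p-q$ *negligible*, if $\|p-q\|\lesssim n^{-1/2}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/n$.

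Let $E_\mu$ denote averaging over datum $\mu$, and put $\Delta_\mu=1-E_\mu$. We use three standard facts about a scalar or vector polynomial $p$ of degree $k$.

- **(F1)** The hypercontractive inequality [24] states that $(E|p|^q)^{1/q}\le(q-1)^{k/2}\|p\|$ for $q\ge2$. Taking $q=\log^2n$ gives $|p|\lesssim\|p\|$ w.o.p.
- **(F2)** $\sum_\mu\|\Delta_\mu p\|^2\le k\|p\|^2$, since a monomial involves at most $k$ datums.
- **(F3)** The operator norm of $X$ has fourth moment $O(n^2)$. With (F1), this gives $\|Xp\|\lesssim\sqrt n\|p\|$, and likewise for $X^T$.

### Tree Polynomials

Fix a neuron $i$. Trees are finite, rooted, and unlabeled. A tree $\tau$ has $|\tau|$ nodes and $\operatorname{aut}(\tau)$ automorphisms. We write $[\tau_1,\dots,\tau_k]$ for the tree whose root has branches $\tau_1,\dots,\tau_k$, and $\bullet$ for the single node.

The *diagram* of $\tau$ is obtained by putting a new vertex in the middle of each edge. The original nodes are *row vertices* and the new ones are *column vertices*. The *stemmed diagram* has one more column vertex, the *stem*, joined to the root.

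A *labeling* assigns distinct rows of $X$ to the row vertices and distinct columns to the column vertices. Its *value* is the product of the entries $x_{\nu j}$ over the edges. Define $z_\tau\in\mathbb R^m$ and $y_\tau\in\mathbb R^n$ by

$$z_\tau(\mu)=n^{1-|\tau|}\sum_{\substack{\text{labelings of the diagram}\\ \text{with root }\mu}}\text{value},\qquad
y_\tau(j)=n^{-|\tau|}\sum_{\substack{\text{labelings of the stemmed}\\ \text{diagram with stem }j}}\text{value}.$$

A superscript $\mu$ on $y_\tau$, or on a linear combination of such vectors, means that labelings using row $\mu$ are omitted. Thus $y_\tau^\mu$ is independent of datum $\mu$, and

$$z_{[\tau]}(\mu)=\langle x_\mu,y^\mu_\tau\rangle.\tag{A.1}$$

*Lemma 1:*

a) $\langle x_\mu,y_\tau\rangle\approx z_{[\tau]}(\mu)+z_\tau(\mu)$.

b) $\displaystyle\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{a=1}^kx_{\mu j_a}y^\mu_{\tau_a}(j_a)\approx z_{[\tau_1,\dots,\tau_k]}(\mu)$.

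c) $n^{-1}X^Tz_\tau\approx y_\tau+\alpha y_\sigma$ if $\tau=[\sigma]$, and $n^{-1}X^Tz_\tau\approx y_\tau$ if the root does not have exactly one child.

d) $|y_\tau|^2\approx\alpha^{|\tau|}\operatorname{aut}(\tau)$, and $\langle y_\tau,y_\sigma\rangle\approx0$ for $\sigma\ne\tau$. Each coordinate $y_\tau(j)$ is negligible. The same holds with superscripts $\mu$.

*Proof:* Split each expression according to which labels coincide. This gives $\lesssim1$ sums, each over the labelings of a connected bipartite multigraph.

Consider such a multigraph with $e$ edges, counted with multiplicity. Suppose that one base vertex has a fixed label and that there are $v$ other vertices. Call a vertex *even* if all its edges have even multiplicity, and let $v_0$ of the $v$ vertices be even. The value does not depend on the labels of even vertices. It determines the remaining labels up to $v!$ choices. Since distinct monomials are orthogonal, the sum has norm

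$$\lesssim n^{v_0+(v-v_0)/2}=n^{(v+v_0)/2}.$$

In a spanning tree rooted at the base, every other vertex has a parent edge, and this edge is multiple if the vertex is even. Hence $v+v_0\le e$. It follows that $n^{-e/2}$ times the sum is negligible unless

$$\text{the underlying graph is a tree, and every vertex with a multiple parent edge is even.}\tag{A.2}$$

The normalization $n^{-e/2}$ is the one in a) and b). It is also the one in each coordinate of c) after multiplication by $\sqrt n$.

In a), the base is $\mu$. Labelings in which $y_\tau$ does not use $\mu$ give $z_{[\tau]}(\mu)$. Those in which $\mu$ labels the root give $(n-|\tau|+1)n^{-1}z_\tau(\mu)$. Any other use of $\mu$ creates a cycle.

In b), the branches avoid $\mu$ and are joined to it through distinct columns. Any overlap between them creates a cycle.

In c), the base is the coordinate $j$. Labelings in which $z_\tau$ does not use $j$ give $y_\tau(j)$. If $j$ labels a column not adjacent to the root of $\tau$, there is a cycle. If it labels an adjacent column, the root has a double parent edge, so (A.2) requires that the root have no other edge. Then $\tau=[\sigma]$, and summing over the label of the root gives $(m-|\sigma|)n^{-1}y_\sigma(j)$.

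In d), all labels are summed and the normalization is $n^{-e/2-1}$. If some vertex is not even, root the spanning tree there. The same count bounds the norm of the sum by $\lesssim n^{(e+1)/2}$, so its contribution is negligible. The remaining sums are constants. Thus the inner product differs negligibly from its mean. Two labelings with the same stem contribute to that mean exactly when $\sigma=\tau$ and they differ by an automorphism. This gives the stated values. The bound on a coordinate follows from symmetry among the columns. □

### Degree in the Datum Bits

Let $b(\tau)$ be the number of nodes with an even number of children, leaves included. These are the row vertices of odd degree in the stemmed diagram. That diagram has $2|\tau|-1$ edges, so $b(\tau)$ is odd.

Substitute $x_{\nu j}=u_i^{(\nu)}u_j^{(\nu)}$ in a monomial of $y_\tau$. The result contains one bit $u_j^{(\nu)}$ for each edge, and one bit $u_i^{(\nu)}$ for each of these $b(\tau)$ nodes. Its degree is therefore $2h(\tau)$, where

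$$h(\tau)=|\tau|+\frac{b(\tau)-1}{2}.\tag{A.3}$$

The integer $h(\tau)$ is at least $|\tau|$, with equality only for a path rooted at one end.

*Lemma 2:*

a) If $w$ is any vector polynomial of degree less than $2h(\tau)$ in the datum bits, then $\|\langle y_\tau,w\rangle\|\lesssim n^{-1/2}\|w\|$.

b) If $y_\tau$ and $y'_\sigma$ belong to different neurons, their inner product over the common coordinates is negligible.

*Proof:* a) Write $w_j=\sum_A\hat w(j,A)\chi_A$, where $\chi_A$ is the product of the bits in the set $A$. For a labeling $\phi$ of the stemmed diagram, let $B_\phi$ be the set of bits in its value. Then

$$\langle y_\tau,w\rangle=n^{-|\tau|}\sum_{j,A}\ \sum_{\phi\text{ with stem }j}\hat w(j,A)\,\chi_{A\triangle B_\phi}.$$

The bits of $B_\phi$ occupy $2h(\tau)$ *slots*, namely the edges and the $b(\tau)$ nodes just described. Split the sum according to the set $P$ of slots whose bits lie in $A$. There are $\lesssim1$ choices of $P$. Its complement is nonempty because $|A|<2h(\tau)$.

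Fix $P$. Let $V_1$ consist of the stem and the vertices touched by slots in $P$. Let $V_2$ consist of the vertices touched by the other slots. Both sets are nonempty, they cover all $2|\tau|$ vertices, and each edge lies within one of them. The diagram is connected, so they intersect, and

$$|V_1|+|V_2|\ge2|\tau|+1.$$

Regard this part of the sum, without the factor $n^{-|\tau|}$, as a matrix taking the coefficients $\hat w(j,A)$ to the coefficients of the result. Given $(j,A)$, the labels on $V_1$ have $\lesssim1$ possibilities. Each column sum is therefore $\lesssim n^{2|\tau|-|V_1|}$. Given $A\triangle B_\phi$, the labels on $V_2$ have $\lesssim1$ possibilities, and $\phi$ then determines $(j,A)$. Each row sum is therefore $\lesssim n^{2|\tau|-|V_2|}$.

The squared operator norm is at most the product of the largest row and column sums, which is $\lesssim n^{2|\tau|-1}$. This proves a).

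b) The argument used only that no monomial of $w$ contains a whole set $B_\phi$. Each $B_\phi$ contains a bit of neuron $i$. Delete from $y'_\sigma$ the labelings that use column $i$. By orthogonality this changes it by a negligible vector. What remains has no bit of neuron $i$, so the argument applies. □

## Appendix II

### Proof of Theorem 1

We may take $\lambda\le1/5$. Let $r$ be the least positive integer with

$$\alpha^r\le\frac{1-\lambda}{4\log n}.$$

Then $r\le d$. Also $r=O(\ell)$, because $\alpha\le1-\lambda$.

First suppose $m\ge n/(5\log n)$. Let $y_k,z_k$ be the tree polynomials of the path with $k+1$ nodes. By Lemma 1-a) and c), they satisfy (3.1) up to errors of norm $\lesssim n^{-1/2}$ in the first equation and $\lesssim1$ in the second. Induction over the $O(\ell)$ steps, using (F3), gives

$$\|\hat y_k-y_k\|\lesssim n^{-1/2},\qquad\|\hat z_k-z_k\|\lesssim1.$$

By symmetry among the rows, $\hat z_r(\mu)\approx z_r(\mu)$. By (F1), their difference is $o(1)$ w.o.p.

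By (A.1), $z_r(\mu)=\langle x_\mu,y_{r-1}^\mu\rangle$, and the two vectors are independent. Lemma 1-d) gives $|y^\mu_{r-1}|^2\le(1-\lambda+o(1))/(4\log n)$ w.o.p. Hoeffding's inequality now yields

$$P\big\{|z_r(\mu)|>\sqrt{1-\lambda/2}\big\}=o(n^{-2}).$$

If $m<n/(5\log n)$, then $r=1$, and $n\hat z_1(\mu)$ is a sum of $(m-1)n$ independent signs. The same tail bound for $\hat z_1(\mu)$ follows directly.

In either case, (3.2) and a union bound over all neurons and datums finish the proof. □

### Proof of Theorem 3

*Step 1: A scalar polynomial.* Let $G$ be standard normal. We claim that there are a nonconstant polynomial $q$ and a number $\kappa>0$ such that $f(z)=q(z)^2+\kappa-z$ satisfies

$$\alpha Ef(G)^2=1,\qquad\alpha Ef'(G)^2<1.\tag{B.1}$$

Let $g_\delta(z)=(z+\sqrt{z^2+\delta})/2$. As $\delta\to0$, both $E(g_\delta(G)-G)^2$ and $E(g_\delta'(G)-1)^2$ tend to $1/2$, which is less than $1/\alpha$. Fix $\delta$ so that both are below $1/\alpha$.

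The function $\sqrt{g_\delta}$ is smooth with bounded derivative. Polynomials are dense in the Gaussian Sobolev space $W^{1,4}$, so both inequalities persist when $g_\delta$ is replaced by $q^2$ for a suitable nonconstant $q$. Now increase $\kappa$ from zero until the equality in (B.1) holds. This leaves $f'$ unchanged and proves the claim.

*Step 2: The weights.* Expand $f=\sum_{k=0}^Kf_kH_k/k!$ in monic Hermite polynomials, with $f_k=0$ for $k>K$. By (B.1), the numbers $\pi_k=\alpha f_k^2/k!$ form a probability distribution with mean less than one. Let $k(a)$ be the number of children of node $a$, and put

$$c_\tau=\frac1{\operatorname{aut}(\tau)}\prod_{a\in\tau}f_{k(a)}.$$

Then

$$c_\tau^2\,\alpha^{|\tau|}\operatorname{aut}(\tau)=\frac1{\operatorname{aut}(\tau)}\prod_{a\in\tau}k(a)!\,\pi_{k(a)}.\tag{B.2}$$

The right side is the probability that a branching process with offspring law $\pi$ has shape $\tau$. If this process has more than $R$ nodes, its first $R$ offspring counts sum to at least $R$. By Hoeffding's inequality this has probability at most $e^{-cR}$, with $c>0$ depending only on $f$ and $\alpha$. Choose $R=O(\ell)$ so that $e^{-cR}\le\log^{-2}n$.

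Set

$$v=\sum_{|\tau|\le R}c_\tau y_\tau,\qquad w=\sum_{\tau\in\mathcal B}c_\tau y_\tau,$$

where $\mathcal B$ consists of the trees with at most $K$ branches, each of at most $R$ nodes. Every nonzero term of $v$ occurs in $w$. Each neuron uses its own vector $w$ as its weights. By (A.3), the degree is at most $3(1+KR)=O(\ell)$.

Lemma 1-d) and (B.2) give, w.o.p.,

$$|v^\mu|^2=1+o(1),\qquad|w^\mu-v^\mu|^2\le2\log^{-2}n,\qquad\max_j|v_j^\mu|\lesssim n^{-1/2}.\tag{B.3}$$

*Step 3: The margins.* Let $\zeta=\langle x_\mu,v^\mu\rangle$, and let $e_k$ be the $k$th elementary symmetric function of the numbers $x_{\mu j}v_j^\mu$. Lemma 1-a), b) and (A.1) give

$$M_\mu\approx\sum_{k=0}^Kf_ke_k+\zeta+\langle x_\mu,w^\mu-v^\mu\rangle.\tag{B.4}$$

The first two power sums of the numbers $x_{\mu j}v_j^\mu$ are $\zeta$ and $|v^\mu|^2$. W.o.p., $|\zeta|\lesssim1$ and the higher power sums have magnitude $\lesssim n^{-1/2}$. By Newton's identities, $e_k$ then differs by $o(1)$ from the coefficient of $s^k$ in $\exp(s\zeta-s^2|v^\mu|^2/2)$. When $|v^\mu|=1$, this coefficient is $H_k(\zeta)/k!$.

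Hence, up to $o(1)$, the first two terms of (B.4) form a polynomial in $\zeta$ whose coefficients converge to those of

$$f(\zeta)+\zeta=q(\zeta)^2+\kappa.$$

It has the same even degree and the same positive leading coefficient as this limit. For large $n$ it is therefore at least $\kappa/2$ on the whole real line.

By (B.3) and Hoeffding's inequality, the last term of (B.4) has magnitude at most $\kappa/4$ w.o.p. Thus all margins of all neurons exceed $\kappa/5$ w.o.p. □

## Appendix III

Proposition 1 shows that nonnegative margins must be extremely small on average. Proposition 2 shows that they cannot be that small. We write $\operatorname{avg}$ for an arithmetic mean.

### The Certificate

*Proposition 1:* For each $\lambda\in(0,1/2]$ there is an $\eta\in(0,1/4)$ with the following property. Suppose that

$$t<0.8,\qquad(1+\lambda)nt(1+2t^{1/3})\le m\le4n.$$

Let $I$ be a set of $\lfloor n^{1-\eta}\rfloor$ neurons whose weight vectors have degree at most $D$ and satisfy $\|w_i\|\le1$. Let $\mathcal S$ be the event that all their margins are nonnegative. Then

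$$E\Big[1_{\mathcal S}\ \operatorname*{avg}_{\mu,\ i\in I}|M_{\mu i}|\Big]\lesssim n^{-\eta^2/8}.$$

*Proof:* The condition $t<0.8$ gives $D=O(\ell)$. Put $B_{\mu i}=1+\|M_{\mu i}\|$. By (F3),

$$\operatorname*{avg}_\mu B_{\mu i}^2\lesssim1.\tag{C.1}$$

Let $\varepsilon=1/\log n$, let $\mathcal T=\{\tau:h(\tau)\le d\}$, and let $L(\tau)$ be the number of childless nodes of $\tau$. For each neuron define

$$v=\sum_{\tau\in\mathcal T}a_\tau y_\tau,\qquad a_\tau=\Big(-\frac1\alpha\Big)^{|\tau|}\frac{(1+\varepsilon)^{L(\tau)}}{\operatorname{aut}(\tau)},$$

and

$$\Lambda_\mu=\prod_j(1+x_{\mu j}v_j^\mu).$$

Let $\Gamma_\mu$ be the part of $\Lambda_\mu$ of degree at most $D+1$ in $x_\mu$.

*Step 1: The length of $v$.* By Lemma 1-d), $|v^\mu|^2\approx V$ for a number

$$V=(1+o(1))\sum_{\tau\in\mathcal T}\frac{\alpha^{-|\tau|}}{\operatorname{aut}(\tau)}.$$

We claim that $\eta=\eta(\lambda)$ can be chosen so that, for large $n$,

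$$V+1\le(4-8\eta)\log n.\tag{C.2}$$

Put $s=(1+\lambda)^{1/3}t<1$ and $g=\alpha/s$. Then $g\ge(1+\lambda)^{1/2}(1+2s^{1/3})$. Consider the sum over all finite trees

$$T=\sum_\tau\frac{g^{-|\tau|}s^{b(\tau)/2}}{\operatorname{aut}(\tau)}.$$

Decomposing at the root shows that the partial sums over trees of increasing height are the iterates, starting from zero, of the increasing map

$$T\longmapsto g^{-1}(\sqrt s\cosh T+\sinh T).$$

On $[0,1]$ we have $\cosh T\le1.6$ and $\sinh T\le T(1+0.2T^2)$. The map therefore preserves $[0,s^{1/6}]$. Its limiting value satisfies $gT\le2\sqrt s+(1+s^{1/3})T$, so $T\le C_\lambda\sqrt s$. By (A.3),

$$\sum_{\tau\in\mathcal T}\frac{\alpha^{-|\tau|}}{\operatorname{aut}(\tau)}\le s^{-d-1/2}\,T\le C_\lambda(1+\lambda)^{-d/3}\,4\log n.$$

This is at most $\log n$ once $d\ge d_0(\lambda)$.

If $d<d_0(\lambda)$, then $t\to0$ and $\mathcal T$ has bounded size. Its only member with $d$ nodes is the path, and all the others have fewer nodes. Hence

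$$V\le(1+o(1))\big((1+\lambda)t\big)^{-d}\le\frac{(4+o(1))\log n}{1+\lambda}.$$

This proves (C.2) in both cases.

*Step 2: Cancellation.* Lemma 1-b) gives

$$\Gamma_\mu\approx\sum_\tau c_\tau z_\tau(\mu),$$

where the sum runs over trees with at most $D+1$ branches, all in $\mathcal T$. In particular $\|\Gamma_\mu\|\lesssim1$. Here $c_\bullet=1$, and for the other trees in the sum

$$c_\tau=\Big(-\frac1\alpha\Big)^{|\tau|-1}\frac{(1+\varepsilon)^{L(\tau)}}{\operatorname{aut}(\tau)}.$$

Set $c_\tau=0$ for all remaining trees. By Lemma 1-c),

$$\frac1nX^T\Big(\varepsilon\mathbf 1+\sum_\tau c_\tau z_\tau\Big)\approx\varepsilon y_\bullet+\sum_\tau(c_\tau+\alpha c_{[\tau]})y_\tau .$$

A tree $\tau\in\mathcal T$ has fewer than $d$ branches, all in $\mathcal T$, and $c_{[\tau]}=a_\tau$. The total coefficient of $y_\bullet$ is $\varepsilon+1+\alpha a_\bullet=0$. For every other $\tau\in\mathcal T$, the coefficient is $c_\tau+\alpha a_\tau=0$.

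Every surviving tree thus has $2h(\tau)\ge2d+2>D$. Take the inner product with $w$ and apply Lemma 2-a). Together with (C.1), this gives for each neuron

$$E\Big|\operatorname*{avg}_\mu(\varepsilon+\Gamma_\mu)M_\mu\Big|\lesssim n^{-1/2}.\tag{C.3}$$

The numbers $\Gamma_\mu$ may be negative. The remaining steps replace them by nonnegative ones.

*Step 3: Nonnegative multipliers.* Restore the neuron index, and let $\tilde\Lambda_{\mu i}$ be $\Lambda_{\mu i}$ clipped to the interval $[0,n^{2-2\eta}]$.

Let $\mathcal E_\mu$ be the event that the vectors $v^\mu$ of the neurons in $I$ have squared lengths at most $V+1$, coordinates of magnitude $\lesssim n^{-1/2}$, and pairwise inner products of magnitude at most one. This event does not involve datum $\mu$. It holds w.o.p. by Lemmas 1-d) and 2-b).

On $\mathcal E_\mu$, the function $\Lambda_{\mu i}$ is a positive probability density for datum $\mu$. Under this density the coordinates of $x_\mu$ are independent with means $v_j^\mu$. Also

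$$\log\Lambda_{\mu i}=\langle x_\mu,v^\mu\rangle-\tfrac12|v^\mu|^2+O\Big(\sum_j|v_j^\mu|^3\Big),\tag{C.4}$$

and the last term has magnitude $\lesssim n^{-1/2}$.

By (C.2), clipping occurs only if $\langle x_\mu-v^\mu,v^\mu\rangle\ge\eta\log n$. Hoeffding's inequality under the biased law gives, on $\mathcal E_\mu$,

$$0\le E_\mu(\Lambda_{\mu i}-\tilde\Lambda_{\mu i})\le n^{-\eta^2/8}.\tag{C.5}$$

On the same event, for $i\neq i'$,

$$E_\mu\tilde\Lambda_{\mu i}^2\le n^{2-2\eta},\qquad E_\mu\tilde\Lambda_{\mu i}\tilde\Lambda_{\mu i'}\le E_\mu\Lambda_{\mu i}\Lambda_{\mu i'}\le4e.\tag{C.6}$$

To check the last bound, condition on bits $i,i'$ of datum $\mu$, and bound by two each factor involving only these bits. The other factors have joint mean $\prod_j(1\pm v_jv_j')\le e^{|\langle v,v'\rangle|}$. Here $v,v'$ are the two neurons' vectors, and the sign is the same for every $j$.

Define

$$F_\mu=\operatorname*{avg}_{i\in I}(\tilde\Lambda_{\mu i}-\Gamma_{\mu i})M_{\mu i}.$$

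Given $u_i^{(\mu)}$ and the other datums, $M_{\mu i}$ has degree at most $D+1$ in $x_\mu$. Hence

$$E_\mu[(\Lambda_{\mu i}-\Gamma_{\mu i})M_{\mu i}]=0.$$

Since $|M_{\mu i}|\lesssim B_{\mu i}$ w.o.p., (C.5) yields

$$E|E_\mu F_\mu|\lesssim n^{-\eta^2/8}\operatorname*{avg}_iB_{\mu i}.\tag{C.7}$$

Here and in the next step, exceptional events are discarded by the Cauchy–Schwarz inequality. This is valid because fixed moments of $\tilde\Lambda$, $\Gamma$, and $M$ are bounded by powers of $n$, and $E_\mu\Lambda_{\mu i}^2\le n^4$ on $\mathcal E_\mu$.

*Step 4: Averaging over the datums.* The operators $\Delta_\mu$ are commuting orthogonal projections, so

$$E[\Delta_\mu F_\mu\,\Delta_\nu F_\nu]=E[\Delta_\nu F_\mu\,\Delta_\mu F_\nu]\le\|\Delta_\nu F_\mu\|\,\|\Delta_\mu F_\nu\|.$$

Consequently

$$\Big\|\sum_\mu\Delta_\mu F_\mu\Big\|^2\le\sum_{\mu,\nu}\|\Delta_\nu F_\mu\|^2\le\sum_\mu E\Big[F_\mu^2+\sum_{\nu\ne\mu}(F_\mu-F_\mu^{(\nu)})^2\Big],\tag{C.8}$$

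where the superscript $(\nu)$ means that datum $\nu$ has been independently resampled.

The polynomials $\langle x_\mu,v^\mu\rangle$, $|v^\mu|^2$, and $\Gamma_{\mu i}$ have norm $\lesssim1$ and are symmetric in the datums other than $\mu$. By (F1) and (F2), resampling one of those datums changes each of them by $\lesssim n^{-1/2}$ w.o.p. Using (C.4), we obtain w.o.p.

$$|\tilde\Lambda_{\mu i}-\tilde\Lambda_{\mu i}^{(\nu)}|\lesssim n^{-1/2}\tilde\Lambda_{\mu i}.$$

The same two facts give $\sum_\nu(M_{\mu i}-M_{\mu i}^{(\nu)})^2\lesssim B_{\mu i}^2$ w.o.p. By Minkowski's inequality, the bracket in (C.8) is therefore, w.o.p.,

$$\lesssim\Big(\operatorname*{avg}_i(1+\tilde\Lambda_{\mu i})B_{\mu i}\Big)^2.$$

By (C.6), its expectation is

$$\lesssim\Big(1+\frac{n^{2-2\eta}}{|I|}\Big)\operatorname*{avg}_iB_{\mu i}^2\lesssim n^{1-\eta}\operatorname*{avg}_iB_{\mu i}^2.$$

With (C.1), this gives $\|\operatorname{avg}_\mu\Delta_\mu F_\mu\|\lesssim n^{-\eta/2}$. Adding (C.3) and (C.7), we find

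$$E\Big|\operatorname*{avg}_{\mu,i}(\varepsilon+\tilde\Lambda_{\mu i})M_{\mu i}\Big|\lesssim n^{-\eta^2/8}.$$

On $\mathcal S$, this average is at least $\varepsilon\operatorname{avg}|M_{\mu i}|$. Since $1/\varepsilon\lesssim1$, the proposition follows. □

### The Margins Are Not Small

*Lemma 3:* Let $w$ have degree at most $D=O(\ell)$ and $\|w\|=1$. Then $1\lesssim\|M_\mu\|\lesssim1$ for at least half of the datums.

*Proof:* Regard $w$ as a polynomial of degree at most $D$ in $X$, with coefficients depending on the bits of neuron $i$. In this proof, $E_\mu$ and $\Delta_\mu$ act on $x_\mu$ only.

Let $w_{(k)}$ be the part of degree $k$ in $X$, and let $\beta_k$ be its norm. Choose $k$ to maximize $\beta_k\log^kn$. Then $\beta_k\gtrsim1$ and $\beta_{k+2}\le\beta_k/\log^2n$. By (F2), (F3), and Markov's inequality, at least half of the rows satisfy

$$\|\Delta_\mu w_{(k)}\|^2\le\frac{8D\beta_k^2}m,\qquad\|\Delta_\mu w_{(k+2)}\|^2\le\frac{8D\beta_{k+2}^2}m,\qquad\|M_\mu\|\lesssim1.$$

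For such a row, project $M_\mu$ on the monomials of total degree $k+1$ that have degree one in $x_\mu$. The result is $\langle x_\mu,E_\mu w_{(k)}\rangle$ plus a projection of $\langle x_\mu,\Delta_\mu w_{(k+2)}\rangle$. The first term has norm $\|E_\mu w_{(k)}\|\ge\beta_k/2$. The second has norm at most $\sqrt{8Dn/m}\,\beta_{k+2}\le\beta_k/4$. Hence $\|M_\mu\|\ge\beta_k/4$. □

A polynomial in random signs can be much smaller than its norm with substantial probability. We deal with this by revealing a few datums.

For a multilinear polynomial $Q$ of degree at most $k$, the *influence* $\operatorname{Inf}_a(Q)$ of a bit $a$ is the sum of the squared coefficients of the monomials containing $a$. We use two published results.

- If all influences are at most $\xi\operatorname{Var}Q$, then replacing the bits by independent standard normal variables changes the distribution function of $Q$ by $O(k\xi^{1/(8k)})$, uniformly [22].
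- With standard normal inputs, $P\{|Q|\le\theta\|Q\|\}=O(k\theta^{1/k})$ for $Q\neq0$ [23].

Consequently, if $Q\ne0$ and all influences are at most $\theta\|Q\|^2$, then

$$P\{|Q|\le\theta\|Q\|\}=O(k\theta^{1/(16k)}).\tag{C.9}$$

Indeed, Chebyshev's inequality gives this when $\operatorname{Var}Q\le\sqrt\theta\|Q\|^2$. Otherwise the two results apply with $\xi=\sqrt\theta$.

*Proposition 2:* Fix $\eta\in(0,1)$. Let $n/(4\log n)\le m\le4n$, let the algorithm have degree $D=O(\ell)$, and let $|I|=\lfloor n^{1-\eta}\rfloor$. One can adaptively reveal $\lesssim n^{1-\eta}$ datums so that, for each $i\in I$, with probability $1-o(1)$, either $w_i=0$ or

$$\operatorname*{avg}_{\mu\text{ unrevealed}}|M_{\mu i}|\gtrsim\|w_i\|_*.\tag{C.10}$$

Here $\|\cdot\|_*$ is the norm conditional on everything revealed. The $o(1)$ is uniform in $i$ and in the algorithm.

*Proof:* Put $k=2D+4$ and $\theta=\exp(-\ell^3)$. Treat the neurons in turn, giving each at most $\lceil9^k\ell\rceil$ rounds. Within a round, norms are conditional on what was revealed before it.

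If $w_i$ is identically zero at the start of a round, stop. Otherwise let $\rho=\|w_i\|$. Lemma 3 supplies a set $J$ of at least half the unrevealed datums on which $\rho\lesssim\|M_{\mu i}\|\lesssim\rho$. Let

$$Q=\operatorname*{avg}_{\mu\in J}M_{\mu i}^2.$$

It has degree at most $k$, and $\|Q\|\ge EQ\gtrsim\rho^2$.

Reveal every datum containing a bit of influence greater than $\theta^4\|Q\|^2$. The influences sum to at most $k\|Q\|^2$, so there are at most $k\theta^{-4}\lesssim1$ such datums. Let $Q'$ be the restricted polynomial. Call the round *successful*, and stop, if

$$\|Q'\|^2\ge\tfrac12\|Q\|^2\qquad\text{and}\qquad\max_a\operatorname{Inf}_a(Q')\le\tfrac12\theta\|Q\|^2.$$

By Jensen's inequality and (F1), $E\|Q'\|^4\le9^k\|Q\|^4$. The Paley–Zygmund inequality shows that the first condition holds with probability at least $9^{-k}/4$.

In the same way, $E[\operatorname{Inf}_a(Q')^2]\le9^k\operatorname{Inf}_a(Q)^2$ for each unrevealed bit. These bounds sum to at most $9^kk\theta^4\|Q\|^4$, so the second condition fails with probability at most $4\cdot9^kk\theta^2$.

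A round thus succeeds with probability at least $9^{-k}/5$, and the procedure stops within the allowed rounds with probability $1-o(1)$. Over all neurons, $\lesssim n^{1-\eta}$ datums are revealed. In particular, Lemma 3 remains applicable throughout.

Consider the successful round of neuron $i$, with its $\rho$, $J$, and $Q$. Outside an event of probability $o(1)$, three bounds hold:

- $Q\gtrsim\rho^2$, by (C.9) applied to $Q'$.
- $|M_{\mu i}|\lesssim\rho$ for all $\mu\in J$, by (F1) and a union bound over the datums and rounds.
- $\|w_i\|_*^2\le\rho^2/\theta$, by Markov's inequality and a union bound over this neuron's rounds.

The first two give $\sum_{\mu\in J}|M_{\mu i}|\gtrsim n\rho$. The members of $J$ that are ever revealed contribute only $\lesssim n^{1-\eta}\rho$ to this sum. The third bound now gives (C.10). □

### Proof of Theorem 2

We may assume $\lambda\le1/2$.

If $t\ge0.8$, then $m\ge2.2n$. Fix the inputs of one neuron. Any assignment of outputs that it can realize is strictly separable by an affine hyperplane. There are at most $2\sum_{k\le n}\binom{m-1}{k}=o(2^m)$ such assignments [7]. The desired outputs are uniform and independent of the inputs, so storage has probability $o(1)$.

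Now let $t<0.8$. Conditioning on surplus datums does not increase the degree, so we may take

$$m=\lceil(1+\lambda)nt(1+2t^{1/3})\rceil.$$

This lies between $n/(4\log n)$ and $4n$. Take $\eta=\eta(\lambda/2)$ from Proposition 1, fix a set $I$ of $\lfloor n^{1-\eta}\rfloor$ neurons, and reveal datums as in Proposition 2.

Given what has been revealed, the other datums are independent and uniform. There are $(1-o(1))m$ of them, and the weights have degree at most $D$ in their bits. Define

$$Y=\operatorname*{avg}_{i\in I}\ \operatorname*{avg}_{\mu\text{ unrevealed}}\frac{|M_{\mu i}|}{\|w_i\|_*},$$

with $0/0=0$. Let $\mathcal S_0$ be the event that all datums are stored. Apply Proposition 1 conditionally, with $\lambda/2$, to the vectors $w_i/\|w_i\|_*$. It gives

$$E[1_{\mathcal S_0}Y]\lesssim n^{-\eta^2/8}.\tag{C.11}$$

On $\mathcal S_0$, a vector $w_i$ can vanish only if $u_i^{(\mu)}=1$ for all $\mu$. The probability that this happens for any neuron is at most $(n+1)2^{-m}$. By Proposition 2 and Markov's inequality, the alternative stated there holds for at least half the neurons in $I$ with probability $1-o(1)$.

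Hence $Y\gtrsim1$ on $\mathcal S_0$, outside an event of probability $o(1)$. By (C.11),

$$P(\mathcal S_0)\le o(1)+n^{-\eta^2/8+o(1)}.$$

All the estimates are uniform over the algorithm. □
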